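# Block-Coordinate Methods with Optimal Adaptivity to Local Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The curvature that limits a block-coordinate step differs between blocks and often falls as the objective decreases. Wang and Yin proposed tuning-free block methods for locally smooth convex problems and stated an ergodic $\mathcal O(1/K)$ rate. Under the same assumptions, we give a tuning-free method, PA-BCPG, whose last iterate converges at the rate $o(1/K^2)$ without evaluating the objective. Let $S(t)$ be the sum of the square roots of the block smoothness constants on the set where the optimality gap is at most $t$. From initial distance $R$ and initial gap $\Delta$, the method reaches accuracy $\varepsilon$ with

$$\mathcal O\Big(R\,\Big(\int_\varepsilon^{\mathcal O(\Delta)}\frac{S(t)^2}{t^2}\,dt\Big)^{1/2}\Big)$$

block gradients, plus an additive $\widetilde{\mathcal O}(s^2)$ term for $s$ blocks. For every prescribed positive profile and all large $R$, we prove a lower bound of the same form against all randomized methods.

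## 1 Introduction

Block-coordinate methods minimize a convex objective $h=f+g$ by working on one of $s$ blocks of variables at a time. Their speed depends on the stepsize given to each block and on how often that block is visited. Both choices are governed by smoothness constants that are rarely known and need not be globally finite.

For full-gradient descent, Malitsky and Mishchenko [16] showed that the observed ratio

$$\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|}{\|x_k-x_{k-1}\|}$$

can replace the unknown constant. Wang and Yin [25] use one such ratio per block. Their main theorem [25, Theorem 3.1] and its composite version [25, Theorem 3.3] state an expected ergodic rate $\mathcal O(1/K)$ when $f$ is convex and locally smooth.

That rate is not accelerated. Its analysis also uses one Lipschitz constant for all blocks and the whole trajectory, so it does not measure what local adaptivity gains. To measure this gain, let $L_\sigma(t)$ be the smoothness constant of block $\sigma$ where $h-h^*\le t$, and define the *smoothness profile*

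$$S(t)=\sum_{\sigma=1}^s\sqrt{L_\sigma(t)}.$$

With known constants, the accelerated coordinate bounds [3, 19] suggest a cost of $RS(t)/\sqrt t$ for halving a gap $t$. One might expect the total cost to be the sum of these numbers over dyadic $t$. We show that it is their Euclidean norm. Our profile-adaptive block-coordinate proximal gradient method, PA-BCPG, is

1. **adaptive**: it needs no smoothness constant, distance bound, target accuracy or objective value, and it learns its stepsizes and sampling probabilities;
2. **accelerated**: it attains the integral bound above with high probability, and its last iterate has gap $o(1/K^2)$ both almost surely and in expectation;
3. **optimal**: for large $R$ and high-dimensional blocks, no randomized method improves the leading term, apart from absolute constants in front of the integral and in its upper limit.

The improvement is in oracle complexity. Unlike the methods of [25], PA-BCPG discards unsuccessful attempts and occasionally computes a full gradient. All of this work is counted. The constants are large, and we report no experiments.

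Section 2 reviews earlier work. Section 3.2 gives the method and its guarantees, and Section 3.3 gives the lower bound. The Appendix contains the proofs.

## 2 Related Work in Literature

### 2.1 Adaptive first-order methods

The rule of [16] was extended to composite problems in [13], and [14] gives an accelerated method without linesearch. Fox et al. [8] analyze methods under two constants, one global and one valid on a sublevel set.

The closest complexity result is due to Lobanov [15]. Under the condition $\|\nabla^2f\|\le H_0+H_1(f-f^*)$ with known parameters, he proves the bound

$$\mathcal O\big(R\sqrt{H_0/\varepsilon}+(1+R\sqrt{H_1})(1+\ln(\Delta/\varepsilon))\big),$$

together with uniform and non-uniform coordinate versions. His lower bounds concern restricted classes of methods and match up to logarithms. Podlipnova et al. [22] accelerate block descent under a blockwise condition of the same affine form. We treat arbitrary unknown profiles and composite objectives. In the affine case, we replace the logarithm multiplying $R\sqrt{H_1}$ by its square root and show that this is sharp for large $R$. To our knowledge, this is new even for one block.

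Kuruzov et al. [11] obtain full-gradient upper and lower bounds that are sums over dyadic levels. They assume regular profiles for both curvature and growth, so each sublevel set has a prescribed radius. We assume no growth condition, and all levels share one distance budget $R$.

### 2.2 Block-coordinate descent

Accelerated coordinate descent originates in [18]. Proximal versions appear in [7, 23], and the bound $R\sum_\sigma\sqrt{L_\sigma/\varepsilon}$ for known global constants is from [3, 19]. Adaptive block methods for nonconvex problems are studied in [21, 24].

We use no result of [25], because its proof has a gap. Its inequality (9) asserts $\langle[\nabla f(x)]_\sigma,[x^*-x]_\sigma\rangle\le f^*-f(x)$ for a single block. This fails for $f=\frac12\|\cdot\|^2$, $x=(0,1)$ and $\sigma=1$.

Several of our ingredients are known:

- The outer loop is the inexact proximal scheme of Monteiro and Svaiter [17]. It was combined with adaptive coordinate descent in [10]; see also [5] on removing logarithms from such schemes.
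- Extra damping makes the weighted gaps summable, as in [4, 6].
- The inner iteration is that of [7, 23], with a constant momentum parameter.
- Decreasing regularization comes from [2], and recursive regularization for small gradients from [1, 12].
- The sampling update is a form of Soft-Bayes [20].
- The lower bound uses smoothed maxima [9] and random orthonormal directions [26].

The new steps are to keep the inner solver near the current sublevel set at constant-factor cost, to charge the effect of under-sampled blocks to observable test failures, and to derive the integral upper and lower bounds.

## 3 Algorithm Development

### 3.1 Notation

We consider

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad h(x):=f(x)+g(x),\qquad g(x)=\sum_{\sigma=1}^sg_\sigma([x]_\sigma),\tag{1}$$

where $[x]_\sigma$ is block $\sigma$ of $x$. The function $f:\mathbb R^p\to\mathbb R$ is convex and *locally smooth*, meaning that $\nabla f$ is Lipschitz on compact sets. Each $g_\sigma$ is closed, convex and proper. We assume that a minimizer $x^*$ exists and write $h^*=h(x^*)$.

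An *oracle call* evaluates one block gradient $\nabla_\sigma f(x)=[\nabla f(x)]_\sigma$. A full gradient costs $s$ calls. The method uses at most one block proximal map per call.

Let $\ell_\sigma(x)$ be the infimum of all $L$ such that, in some neighborhood of $x$,

$$\|\nabla_\sigma f(u)-\nabla_\sigma f(u')\|\le L\|u-u'\|\quad\text{whenever $u,u'$ differ only in block }\sigma.$$

For $f\in C^2$, this is the norm of the $\sigma$-th diagonal block of $\nabla^2f(x)$.

The method takes a point $x_0$, a subgradient $v_0\in\partial h(x_0)$ and any $\alpha_0>0$. One proximal gradient step from an arbitrary point supplies such a pair $(x_0,v_0)$. For the analysis only, fix positive numbers $\Delta,R$ with

$$\Delta\ge h(x_0)-h^*+\alpha_0\|v_0\|^2,\qquad R^2\ge\|x_0-x^*\|^2+48\alpha_0\Delta.$$

A small $\alpha_0$ makes the extra terms negligible and enters the complexity only through logarithms. Define

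$$\Omega(t)=\{x:h(x)-h^*\le t,\ \|x-x^*\|\le120R\},\qquad L_\sigma(t)=\sup_{\Omega(t)}\ell_\sigma,$$

$$S(t)=\sum_\sigma\sqrt{L_\sigma(t)},\qquad I(a,b)=\Big(\int_a^b\frac{S(t)^2}{t^2}\,dt\Big)^{1/2}.$$

The sets $\Omega(t)$ are compact and nested, so $S$ is finite and nondecreasing. Throughout,

$$q=10^{-6},\qquad\Gamma=2\cdot10^5,\qquad M=\lceil250s\ln(2s)\rceil.$$

### 3.2 PA-BCPG

The method runs in phases of $M$ attempts. Each attempt tries to compute a proximal point of $h$ by block steps, and it is accepted only if a computable residual is small. An attempt ends early if a block fails a secant test. That block is *flagged*, and the sampling probabilities shift toward it.

**Algorithm 1** PA-BCPG

Initialize $(x,z,v,A)=(x_0,x_0,v_0,12\alpha_0)$, $\alpha_1=\alpha_0$ and $\pi_\sigma=1/(2s)$. For phases $n=1,2,\dots$:

1. Set $\alpha=\alpha_n$, $J=J_n:=16+\lceil4\log_2(sn)\rceil$ and $\Lambda=sJ/\sqrt\alpha$.
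2. Make $M$ attempts, each as follows.
   - Let $a>0$ solve $a^2=\alpha(A+a)$. Set $y=\frac{Ax+az}{A+a}$ and $m=\|y-x\|+\alpha\|v\|$. Run Algorithm 2.
   - If it flags a block $\sigma'$, set $\pi_\sigma\leftarrow(1-\frac1{2s})\pi_\sigma+\frac1{8s}(\frac1s+\mathbf 1_{\sigma=\sigma'})$ for every $\sigma$.
   - Otherwise it returns $(u,v^+)$. *Accept* the attempt if
   $$\|\alpha v^++u-y\|\le\tfrac14\alpha\|v^+\|+2^{-J}m,\tag{2}$$
   and in that case set $(x,z,v,A)\leftarrow(u,\ z-av^+,\ v^+,\ A+a/6)$.
3. If at least $M/2$ attempts were accepted, call the phase *good* and set $\alpha_{n+1}=4\alpha_n$. Otherwise call it *bad* and set $\alpha_{n+1}=\alpha_n/4$.

The probabilities always satisfy $\sum_\sigma\pi_\sigma=\frac12$ and $\pi_\sigma\ge\frac1{4s}$.

The extrapolated point $y$ may lie where the curvature is much larger than at $x$. Algorithm 2 therefore starts at $x$. It approaches $y$ by raising the regularization, lowers the regularization again, and then reduces the residual.

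**Algorithm 2** Approximate proximal point, with $\mu_j=2^j/\alpha$

1. Set $j=0$ and $w\leftarrow\mathrm{Stage}(x,y,\mu_0)$.
2. *Ascent.* While $j<J$ and $\|w-y\|\le2^{-j}m$, set $j\leftarrow j+1$ and then $w\leftarrow\mathrm{Stage}(w,y,\mu_j)$.
3. *Descent.* While $j>0$, set $j\leftarrow j-1$ and then $w\leftarrow\mathrm{Stage}(w,y,\mu_j)$.
4. *Polishing.* Set $c=y$. For $j=1,\dots,J$, set $c\leftarrow(c+w)/2$ and then $w\leftarrow\mathrm{Stage}(w,c,\mu_j)$.
5. Return $u=\mathrm{Prox}_{g/\mu_J}(c-\nabla f(w)/\mu_J)$ and $v^+=\nabla f(u)-\nabla f(w)+\mu_J(c-u)$.

The optimality condition of the proximal map gives $v^+\in\partial h(u)$.

**Algorithm 3** $\mathrm{Stage}(w,c,\mu)$

Set $\psi_\sigma=g_\sigma+\frac\mu2\|\cdot-[c]_\sigma\|^2$, $\beta=\min\{\frac1{4s},\frac{\sqrt\mu}\Lambda\}$ and $X=Z=w$. Perform $T=\lceil2/(q\beta)\rceil$ iterations:

1. Set $Y=(1-\beta)X+\beta Z$. Draw block $\sigma$ with probability $\pi_\sigma$. With the remaining probability, draw no block, set $X\leftarrow Y$ and end the iteration.
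2. Obtain $Z^+$ from $Z$ by replacing block $\sigma$ with
$$\arg\min_b\Big\{\langle\nabla_\sigma f(Y),b\rangle+\psi_\sigma(b)+\tfrac12\beta\Lambda^2\pi_\sigma\|b-[Z]_\sigma\|^2\Big\}.$$
Set $X^+=Y+\frac\beta{\pi_\sigma}(Z^+-Z)$.
3. If the test
$$\|\nabla_\sigma f(X^+)-\nabla_\sigma f(Y)\|\le\tfrac12\Lambda^2\pi_\sigma^2\|X^+-Y\|\tag{3}$$
fails, flag $\sigma$ and end the whole attempt. Otherwise set $(X,Z)\leftarrow(X^+,Z^+)$.

Return the average of the values of $X$ at the starts of the $T$ iterations.

Let $x_K$ be the value of $x$ in Algorithm 1 after $K$ oracle calls.

**Theorem 3.1.** *Apply Algorithm 1 to problem (1). On every run, $h(x_K)-h^*\le2\Delta$ and $\|x_K-x^*\|\le2R$ for all $K$. For $\varepsilon\in(0,\Delta]$ and $\delta\in(0,1)$, put*

$$\omega=\ln\frac{R^2\big(\alpha_0^{-1}+S(\Gamma\Delta)^2\big)}{\varepsilon\delta}.$$

*With probability at least $1-\delta$, we have $h(x_K)-h^*\le\varepsilon$ for all*

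$$K\ge C\Big(R\,I(\varepsilon,2\Gamma\Delta)+s^2\ln(2s)\,\omega\ln(s\omega)\Big),\tag{4}$$

*where $C$ is an absolute constant.*

Taking $\delta=\varepsilon/(2\Delta)$ gives an expected gap of at most $2\varepsilon$. If global block constants $L_\sigma$ exist, the first term in (4) is at most $R\sum_\sigma\sqrt{L_\sigma/\varepsilon}$, the known-constant bound of [3, 19]. The next statement compares directly with the $\mathcal O(1/K)$ rate of [25].

**Corollary 3.2.** *Under the same assumptions, $\mathbb E[h(x_K)-h^*]=o(1/K^2)$, and $h(x_K)-h^*=o(1/K^2)$ almost surely.*

### 3.3 A matching lower bound

Fix nondecreasing functions $\bar L_\sigma:[0,\infty)\to(0,\infty)$, and define $\bar S$ and $\bar I$ from them as above. Let $\mathcal F(R,\Delta)$ consist of the convex, locally smooth functions $f$ that have a minimizer of norm at most $R$ and satisfy

$$f(0)-f^*\le\Delta,\qquad\ell_\sigma(x)\le\bar L_\sigma(f(x)-f^*)\quad\text{for all }x,\sigma.$$

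In the lower bound the algorithm knows all parameters, and a query $(x,\sigma)$ returns both $f(x)$ and $\nabla_\sigma f(x)$.

**Theorem 3.3.** *Let $0<\varepsilon\le\Delta/1000$. For every sufficiently large $R$ there are block dimensions with the following property. For any randomized algorithm making at most*

$$\tfrac1{3000}\,R\,\bar I(\varepsilon,\Delta/500)$$

*queries, there is $f\in\mathcal F(R,\Delta)$ on which its output has gap greater than $\varepsilon$ with probability at least $3/4$.*

To compare the two theorems, run PA-BCPG from $x_0=0$ with any fixed $\alpha_0\le\bar S(\Delta)^{-2}$. The descent inequality gives $\alpha_0\|\nabla f(0)\|^2\le2\Delta$. For large $R$, the bound (4) is therefore $\mathcal O(R\,\bar I(\varepsilon,6\Gamma\Delta))$.

If $\bar S(2t)/\bar S(t)$ is bounded, the two integrals agree up to a factor depending only on that bound. In particular, for $\bar L_\sigma(t)=H_{0,\sigma}+H_{1,\sigma}t$ and large $R$, the dimension-free minimax complexity is

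$$\Theta\Big(\frac R{\sqrt\varepsilon}\sum_\sigma\sqrt{H_{0,\sigma}}+R\sqrt{\ln\frac\Delta\varepsilon}\,\sum_\sigma\sqrt{H_{1,\sigma}}\Big).$$

## 4 Conclusion

For large initial distance, one integral of the smoothness profile describes the cost of convex block-coordinate minimization. A method can attain this cost without knowing the profile or evaluating the objective. We do not know whether the additive $\widetilde{\mathcal O}(s^2)$ term is necessary, or whether a single-loop method can achieve (4). We have also not addressed linear convergence under strong convexity.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\bar\alpha$ be the stepsize of the last accepted attempt, or $\alpha_0$ if there is none. Define

$$D=h(x)-h^*,\qquad P=\frac{\|z-x\|^2}{2A}+\frac{\bar\alpha}{16}\|v\|^2,\qquad\mathcal E=D+P.$$

A superscript $+$ denotes the value after an update. Let $A_n$ be the value of $A$ at the start of phase $n$, and let $E_n$ be the smallest value of $\mathcal E$ up to that time. Then $E_n$ is nonincreasing and $E_1\le\Delta$. Put $B_n=sJ_n$. Call phase $n$

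- *safe* if $2000\,S(\Gamma E_n)\sqrt{\alpha_n}\le B_n$;
- *productive* if it is good and $4000\,S(\Gamma E_n)\sqrt{\alpha_n}>B_n$.

We deduce the theorem from Lemmas A.1 and A.2, which are proved afterwards.

*Proof.* The bounds that hold on every run follow from Lemma A.1(b) and (c).

**Cost of a phase.** A stage with parameter $\mu_j$ has $1/\beta=\max\{4s,sJ2^{-j/2}\}$, and each $j$ occurs at most three times in an attempt. An attempt therefore costs $\mathcal O(sJ)$ calls, including its two full gradients. The first $n$ phases cost $\mathcal O(nMB_n)$ calls.

**Many phases are productive.** By Lemma A.2 and the Azuma–Hoeffding inequality, with probability at least $1-e^{-n/32}$ at most $n/4$ of the first $n$ phases are both safe and bad.

Consider an unsafe bad phase $k$. It moves the stepsize from $\alpha_k$ to $\alpha_k/4$. Suppose that an earlier phase moved between these two values, and let $k'$ be the latest one. Then $k'$ moved upward, and

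$$4000\,S(\Gamma E_{k'})\sqrt{\alpha_{k'}}\ge2000\,S(\Gamma E_k)\sqrt{\alpha_k}>B_k\ge B_{k'}.$$

So $k'$ is productive, and the map $k\mapsto k'$ is injective.

If there is no such earlier phase, then $\alpha_k=4^{-i}\alpha_0$ for some $i\ge0$, and each $i$ arises at most once in this way. Since $k$ is unsafe, $4^i<2000^2\alpha_0S(\Gamma\Delta)^2$. There are at most $n_0:=12+\log_4(1+\alpha_0S(\Gamma\Delta)^2)$ such phases.

Let $N_n$ count the productive phases among the first $n$. Since $n=2\,\#\{\text{bad phases}\}+\log_4(\alpha_{n+1}/\alpha_0)$, we obtain

$$N_n\ge\frac n4-n_0-\frac12\log_4\frac{\alpha_{n+1}}{\alpha_0}\qquad\text{with probability at least }1-e^{-n/32}.\tag{5}$$

**Productive phases have bounded total cost.** Let $n\ge64\omega$, so that $e^{-n/32}\le\delta$. Suppose that the inequality in (5) holds and that $E_{n+1}>\varepsilon/2$.

Lemma A.1 gives $\alpha_{n+1}\le A_{n+1}/12\le R^2/(6\varepsilon)$, so the logarithm in (5) is at most $\omega$. Also $\omega\ge\ln(48\Delta/\varepsilon)$ and $n_0\le5\omega$. At most $\log_2(2\Delta/\varepsilon)\le2\omega$ phases $k\le n$ have $E_{k+1}<E_k/2$. Hence the set $\mathcal K$ of productive phases $k\le n$ with $E_{k+1}\ge E_k/2$ has at least $n/4-8\omega\ge n/8$ elements.

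At least $n/16$ of these satisfy $k>n/16$, which implies $J_n\le J_k+17\le3J_k$. Thus

$$\sum_{k\in\mathcal K}MB_k\ge nMB_n/48.\tag{6}$$

Put $t_j=2^{-j}\Delta$ for $j\ge0$, and define

$$\mathcal K_j=\{k\in\mathcal K:t_j/2<E_k\le t_j\},\qquad d_j=\sum_{k\in\mathcal K_j}\big(\sqrt{A_{k+1}}-\sqrt{A_k}\big).$$

Only indices with $t_j>\varepsilon/2$ occur. The intervals $[\sqrt{A_k},\sqrt{A_{k+1}}]$ have disjoint interiors, so

$$\sum_{k\in\mathcal K_j}(A_{k+1}-A_k)\ge\int_0^{d_j}2t\,dt=d_j^2.$$

During a phase in $\mathcal K_j$ we have $\mathcal E\ge t_j/4$. Lemma A.1(c) therefore gives $\sum_jt_jd_j^2\le4R^2$.

For $k\in\mathcal K_j$, Lemma A.1(a) and productivity give

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{M\sqrt{\alpha_k}}{24}\ge\frac{MB_k}{96000\,S(\Gamma t_j)}.\tag{7}$$

By Cauchy–Schwarz,

$$\sum_{k\in\mathcal K}MB_k\le96000\sum_jS(\Gamma t_j)d_j\le192000\,R\Big(\sum_{t_j>\varepsilon/2}\frac{S(\Gamma t_j)^2}{t_j}\Big)^{1/2}.$$

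Monotonicity of $S$ gives $S(\Gamma t_j)^2/t_j\le2\Gamma\int_{\Gamma t_j}^{2\Gamma t_j}S(t)^2t^{-2}dt$. Together with (6), this yields $nMB_n\le C_1R\,I(\varepsilon,2\Gamma\Delta)$ for an absolute constant $C_1$.

**Conclusion.** Choose the smallest integer $n\ge64\omega$ that violates this last inequality. With probability at least $1-\delta$, we must then have $E_{n+1}\le\varepsilon/2$. By Lemma A.1(b), every later iterate has gap at most $\varepsilon$. By minimality of $n$, the cost $\mathcal O(nMB_n)$ is bounded by the right-hand side of (4). ∎

For an attempt, write

$$\phi_0=h+\frac1{2\alpha}\|\cdot-y\|^2,\qquad Q=\{\phi_0\le\min\phi_0+602\,m^2/\alpha\}.$$

**Lemma A.1.** *The following hold on every run.*

*(a) The current stepsize satisfies $\alpha\le\min\{A/12,4\bar\alpha\}$. An accepted attempt increases $\sqrt A$ by at least $\sqrt\alpha/12$.*

*(b) Every value of $\mathcal E$ is at most twice every earlier value.*

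*(c) We have $A\mathcal E\le R^2$ and $\|x-x^*\|\le2R$. The sum of $(A^+-A)\mathcal E^+$ over accepted attempts is at most $R^2$.*

*(d) In every attempt, $Q\subset\Omega(10^5\mathcal E)$.*

*Proof.* We have $\sqrt{A+a/6}-\sqrt A\ge a/(12\sqrt{A+a})=\sqrt\alpha/12$. Since $M\ge174$, a good phase ends with $A\ge49\alpha_n\ge12\alpha_{n+1}$. Thus the initial bound $\alpha\le A/12$ persists. The stepsize increases at most once after the last acceptance, so $\alpha\le4\bar\alpha$. This proves (a).

Since $\|y-x\|^2=\alpha\|z-x\|^2/(A+a)$, part (a) gives

$$m^2/\alpha\le2\|z-x\|^2/A+8\bar\alpha\|v\|^2\le128P.\tag{8}$$

Consider an accepted attempt. Put $e=\alpha v^++u-y$, $\lambda=a/A$ and $\kappa=400\cdot4^{-J}$. From $\alpha=\lambda^2A/(1+\lambda)$ we get $\lambda\le1/3$. By (2) and (8),

$$\|e\|^2/\alpha\le\tfrac\alpha8\|v^+\|^2+256\cdot4^{-J}P.\tag{9}$$

For $b\in\operatorname{dom}h$, the subgradient inequality gives

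$$(A+a)h(u)-Ah(x)-ah(b)\le(A+a)\langle v^+,u-y\rangle+a\langle v^+,z-b\rangle.$$

Expanding $\|z^+-b\|^2$ and using $a^2=\alpha(A+a)$, we obtain

$$(A+a)h(u)-Ah(x)-ah(b)+\tfrac12\|z^+-b\|^2-\tfrac12\|z-b\|^2\le(A+a)\xi,\tag{10}$$

where $\xi=\langle v^+,e\rangle-\frac\alpha2\|v^+\|^2\le\|e\|^2/\alpha-\frac\alpha4\|v^+\|^2$. Taking $b=x^*$ and using (9) gives

$$(A+a)D^++\tfrac12\|z^+-x^*\|^2\le AD+\tfrac12\|z-x^*\|^2+\kappa AP.\tag{11}$$

Next, $z^+-x=(1+\lambda)(z^+-u+e)$. Young's inequality gives

$$\frac{\|z^+-x\|^2}{2(A+a)}\ge\frac{1+\lambda}{2A}\Big(\frac{\|z^+-u\|^2}{1+\lambda/2}-\frac2\lambda\|e\|^2\Big)\ge\Big(1+\frac\lambda3\Big)\frac{\|z^+-u\|^2}{2A}-\frac{\lambda\|e\|^2}\alpha.$$

By (9), $\xi+\lambda\|e\|^2/\alpha\le-\frac\alpha{12}\|v^+\|^2+\kappa P$. Take $b=x$ in (10) and divide by $A+a$. Since $A^+\ge A$ and $(1+\lambda/3)/16\le1/12$, we get

$$D^++(1+\lambda/3)P^+\le D+(1+\kappa)P.\tag{12}$$

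Because $M\le250s^2$ and $4^{-J_n}\le2^{-32}(sn)^{-8}$, the product of $1+2\kappa$ over all attempts is at most $2$. So (12) proves (b).

Let $\Phi=A(2D+P)+\frac12\|z-x^*\|^2$, which is initially at most $R^2/2$. Adding $A$ times (12) to (11), with $A^+=A+a/6$, gives

$$\Phi^++(A^+-A)\mathcal E^+\le(1+2\kappa)\Phi.$$

Hence $\Phi$ plus the accumulated sum never exceeds $R^2$. In particular, $\|z-x\|^2+\|z-x^*\|^2\le2R^2$, so the segment $[x,z]$ lies within $2R$ of $x^*$. This proves (c).

For (d), note that $\min\phi_0\le\phi_0(x)\le h^*+\mathcal E$. By (8), $h-h^*\le(1+602\cdot128)\mathcal E\le10^5\mathcal E$ on $Q$. The minimizer $\mathrm{Prox}_{\alpha h}(y)$ of $\phi_0$ lies within $\|y-x^*\|\le2R$ of $x^*$. By strong convexity, $Q$ lies within $\sqrt{1204}\,m$ of this minimizer. Finally, $m^2\le128\alpha P\le11R^2$ and $2+\sqrt{1204\cdot11}<120$. ∎

**Lemma A.2.** *Conditionally on the past, a safe phase is bad with probability at most $1/8$.*

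*Proof.* By Lemma A.1(b) and (d), every attempt of phase $n$ has $Q\subset\Omega(\Gamma E_n)$. Thus Lemma A.3 below applies throughout the phase with the same numbers $L_\sigma=L_\sigma(\Gamma E_n)$. In its notation, put

$$\theta=\sum_\sigma\pi_\sigma^*\le\frac{\sqrt2}{2000},\qquad\Pi=\sum_\sigma\pi_\sigma^*\ln\pi_\sigma.$$

A flag multiplies each probability by at least $1-\frac1{2s}\ge e^{-1/s}$. The probability of the flagged block gains a further factor of at least $1+\frac1{8s\pi_\sigma}\ge\exp\frac1{16s\pi_\sigma}$. Hence a flag changes $\Pi$ by at least $W/(16s)-\theta/s$.

All probabilities lie in $[\frac1{4s},\frac12]$, so $\Pi$ stays in an interval of length $\theta\ln(2s)$. Summing over the phase gives

$$\sum W\le16\theta\big(M+s\ln(2s)\big)\le32\theta M\le M/40.$$

By Lemma A.3, the expected number of attempts that are not accepted is at most $M/20$. Markov's inequality completes the proof. ∎

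**Lemma A.3.** *Condition on the start of an attempt. Suppose that $\ell_\sigma\le L_\sigma$ on $Q$ for all $\sigma$, and that $\Lambda\ge2000\sum_\sigma\sqrt{L_\sigma}$. Put $\pi_\sigma^*=\sqrt{2L_\sigma}/\Lambda$. Let $W=\pi_\sigma^*/\pi_\sigma$ if the attempt flags $\sigma$, and $W=0$ if it flags no block. Then*

$$\mathbb P(\text{the attempt is not accepted})\le\tfrac1{40}+\mathbb EW.$$

*Proof.* If $m=0$, then $x=y$ minimizes $h$, no step moves, and the attempt is accepted. So assume that $\nu:=m^2/\alpha>0$. We use the quantities $F,V$ and the notion of admissibility defined before Lemma A.4.

**Step 1: gaps between stages.** The objectives in the ascent and descent are $\phi_j=h+\frac{\mu_j}2\|\cdot-y\|^2$. Let $w_0$ be the point entering the polishing, and let $w_j$ be the output of its $j$-th stage. Up to additive constants, the polishing objectives are given by

$$\chi_0=\phi_0,\qquad\chi_{j+1}=\chi_j+\tfrac{\mu_j}2\|\cdot-w_j\|^2.$$

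All these functions dominate $\phi_0$. A star denotes a minimum value.

For a stage, let "in" and "out" be the gaps of its input and output in its own objective. Let $\mathrm{out}^-$ be the output gap of the previous stage. The first stage has $\mathrm{in}\le\nu/2$, because $v+(x-y)/\alpha\in\partial\phi_0(x)$ has norm at most $m/\alpha$. Later stages satisfy

$$\begin{aligned}
\text{ascent to }j+1:&\quad\mathrm{in}+(\phi_{j+1}^*-\phi_j^*)=\mathrm{out}^-+\tfrac{\mu_j}2\|w-y\|^2\le\mathrm{out}^-+2^{-j-1}\nu,\\
\text{descent to }j:&\quad\mathrm{in}\le\mathrm{out}^-+(\phi_{j+1}^*-\phi_j^*),\\
\text{polishing}:&\quad\mathrm{in}+(\chi_{j+1}^*-\chi_j^*)=\mathrm{out}^-.
\end{aligned}\tag{13}$$

The differences in parentheses are nonnegative. Let $\mathrm{In}$ be the sum of the input gaps of the stages started so far, and $\mathrm{Out}$ the sum of the output gaps of those completed. Summing (13) shows that

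$$\mathrm{In}\le\tfrac32\nu+\mathrm{Out},\qquad\text{current stage minimum}\le\phi_0^*+\nu+\mathrm{Out}.\tag{14}$$

**Step 2: a reference run without flags.** We define a modified run for the analysis. It is *killed* if $V\ge200\nu$ at the start of an iteration, or if $\mathrm{Out}>\nu$ at the end of a stage. While it is alive, (14) shows that its current objective $\chi$ satisfies $\{\chi\le\chi^*+600\nu\}\subset Q$. So Lemma A.4(b) applies.

Initially the reference run proceeds as follows. At each iteration, let $\mathcal B$ be the set of blocks that would fail (3) if drawn. By Lemma A.4(b), $\pi_\sigma<\pi_\sigma^*$ on $\mathcal B$. The run uses $\rho_\sigma=\pi_\sigma^*$ on $\mathcal B$ and $\rho_\sigma=\pi_\sigma$ elsewhere. The first draw of a block in $\mathcal B$ is called the *switch*. After the switch, the run uses $\rho_\sigma=\max\{\pi_\sigma,\pi_\sigma^*\}$ for all blocks.

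These probabilities sum to at most $1$. They are admissible, because $\pi$ is admissible until the switch and $\max\{\pi,\pi^*\}$ is admissible afterwards. Every block passes its test with these probabilities, so Lemma A.4(a) gives $\mathbb EV^+\le V-\beta F$.

Assign output gap zero to stages that are not completed. A stage starts with $V\le2\,\mathrm{in}$, because $\beta^2\Lambda^2\le\mu$. Summing the drift inequality and using convexity gives

$$\mathbb E[\mathrm{out}\mid\text{start of the stage}]\le\frac{2\,\mathrm{in}}{\beta T}\le q\,\mathrm{in}.\tag{15}$$

The run has finitely many outcomes, so (14) and (15) imply $\mathbb E\,\mathrm{In}\le2\nu$ and $\mathbb E\,\mathrm{Out}\le2q\nu$. Apply the maximal inequality to the nonnegative supermartingale $V$ in each stage, and Markov's inequality to $\mathrm{Out}$. This gives

$$\mathbb P(\text{killed})\le\frac{2\,\mathbb E\,\mathrm{In}}{200\nu}+2q\le0.02+2q.\tag{16}$$

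**Step 3: accuracy before polishing.** Let $d=\|\mathrm{Prox}_{\alpha h}(y)-y\|$. Increasing the regularization does not move the minimizer away from $y$. So the minimizer of each $\phi_j$ is within $d$ of $y$, and $\phi_{j+1}^*-\phi_j^*\le\mu_jd^2/2$.

For a stage with objective $\phi_j$, put $r=\mathrm{out}/\mu_j$. Its output satisfies $\|w-y\|\le d+\sqrt{2r}$. By (13) and (15), if the next stage belongs to the ascent or the descent, then

$$\mathbb E[r_{\rm next}\mid\text{past}]\le2qr+qd^2/2.\tag{17}$$

Let $r_j$ be the value of $r$ at level $j$ on the way up, or zero if that stage is not completed. Then

$$\mathbb Er_j\le q(2q)^jm^2/2+qd^2.$$

Let $j_0$ be the least $j\ge0$ such that $2^{-j}m\le2d$ or $j=J$. If the ascent ends at $j<j_0$, then $\|w-y\|>2^{-j}m>2d$, which forces $r_j>4^{-j}m^2/8$. The probability of such an early end is at most

$$\sum_{j<j_0}\frac{8\cdot4^j\,\mathbb Er_j}{m^2}\le\frac{4q}{1-8q}+\frac{8q}3\le8q.\tag{18}$$

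Let $\mathcal G$ be the event that the ascent ends at a level $j\ge j_0$ and the run reaches the polishing alive. Put $\gamma_j=\chi_j(w_j)-\chi_j^*$. Iterating (17) along the descent gives

$$\alpha\,\mathbb E[\gamma_0;\mathcal G]\le qd^2+\sum_{j\ge j_0}(2q)^j\,\mathbb Er_j\le3qd^2+q4^{-j_0}m^2\le7q(d+2^{-J}m)^2.\tag{19}$$

**Step 4: the residual.** By (13) and (15), $\mathbb E[\gamma_j;\mathcal G]\le q^j\,\mathbb E[\gamma_0;\mathcal G]$. If the run is never killed, then for $j<J$,

$$\tfrac{\mu_j}2\|w_{j+1}-w_j\|^2=\chi_{j+1}(w_{j+1})-\chi_j(w_{j+1})\le\gamma_j+\gamma_{j+1}.$$

For the final step, put $w_{J+1}=u$, $\psi=\chi_J-f$ and $L=\sum_\sigma L_\sigma$. Since $2^J\ge s^2J^2$, we have $L\le\Lambda^2/4\le\mu_J/4$. The continuous function

$$G(t)=f(w_J+t(u-w_J))+(1-t)\psi(w_J)+t\psi(u)$$

dominates $\chi_J$ along $[w_J,u]$, and $G(0)\le\phi_0^*+2\nu$. The point $u$ minimizes the $\mu_J$-strongly convex function $\langle\nabla f(w_J),\cdot\rangle+\psi$. So, as long as the segment stays in $Q$, Lemma A.5 gives

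$$G(t)\le G(0)-\tfrac12(t\mu_J-t^2L)\|u-w_J\|^2\le G(0).$$

By continuity, the whole segment lies in $Q$. Taking $t=1$ gives $\frac38\mu_J\|u-w_J\|^2\le\gamma_J$.

Differentiating the quadratic part of $\chi_J$ shows that $\mu_J(u-c)=\mu_0(u-y)+\sum_{j<J}\mu_j(u-w_j)$. Therefore the residual $e=\alpha v^++u-y$ satisfies

$$e=\alpha\big(\nabla f(u)-\nabla f(w_J)\big)-\sum_{j<J}2^j(u-w_j),\qquad\|e\|\le\sum_{j=0}^J2^{j+1}\|w_{j+1}-w_j\|.$$

Minkowski's inequality and (19) now give

$$\mathbb E\big[\|e\|^2;\ \mathcal G,\text{ not killed}\big]\le\Big(2\sqrt3\sum_{j\ge0}(2q)^{j/2}\Big)^2\alpha\,\mathbb E[\gamma_0;\mathcal G]\le112q(d+2^{-J}m)^2.$$

Outside a further event of probability $2800q$, we thus have $5\|e\|\le d+2^{-J}m$.

The map $\mathrm{Id}-\mathrm{Prox}_{\alpha h}$ is nonexpansive and sends $y+e$ to $\alpha v^+$. Hence $d\le\alpha\|v^+\|+\|e\|$, and (2) follows. Together with (16) and (18), this shows that the reference run survives and satisfies (2), except with probability $0.02+2810q<1/40$.

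**Step 5: coupling.** Couple the real and reference runs until the switch or the killing. A block outside $\mathcal B$ is drawn in both runs or in neither. A block of $\mathcal B$ is drawn in the real run only if the reference run draws it, which is possible because $\pi_\sigma<\pi_\sigma^*$ there. If there is no switch and no killing, the two runs coincide.

At each coupled iteration, the conditional probability of a switch is

$$\sum_{\sigma\in\mathcal B}\pi_\sigma^*=\sum_{\sigma\in\mathcal B}\pi_\sigma\cdot\frac{\pi_\sigma^*}{\pi_\sigma}.$$

This is the conditional expected contribution of that iteration to $W$. Summing over iterations gives $\mathbb P(\text{switch})\le\mathbb EW$, which proves the lemma. ∎

It remains to analyze one iteration of Algorithm 3. Fix a stage, let $\psi(x)=\sum_\sigma\psi_\sigma([x]_\sigma)$, and let $\chi=f+\psi$ have minimizer $b^*$ and minimum $\chi^*$. We allow the iteration to use numbers $\rho_\sigma\in(0,1]$ in place of $\pi_\sigma$ in the draw, the update and the test.

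As in [7], keep each $[X]_\sigma$ written as a convex combination of the current and earlier values of $[Z]_\sigma$. Call $\rho$ *admissible* if, in every block, the current value has weight at least $\beta/\rho_\sigma$. At the start of a stage these weights are $1$, so $\pi$ is admissible. Forming $Y$ does not decrease them, and updating block $\sigma$ moves weight $\beta/\rho_\sigma$ from the old value to the new one. An admissible iteration therefore preserves both the convex combinations and the admissibility of $\rho$.

Let $\hat\psi$ be the sum over blocks of the same convex combinations of the values of $\psi_\sigma$. Define

$$F=f(X)+\hat\psi-\chi^*\ge\chi(X)-\chi^*,\qquad V=F+\tfrac12\beta^2\Lambda^2\|Z-b^*\|^2.$$

**Lemma A.4.** *Let $\rho$ be admissible, with $\sum_\sigma\rho_\sigma\le1$.*

*(a) If every block would pass its test, then $\mathbb EV^+\le V-\beta F$.*

*(b) Suppose that $\ell_\sigma\le L_\sigma$ for all $\sigma$ on $\{\chi\le\chi^*+\tau\}$, where $\tau>3V$ and $\sum_\sigma L_\sigma\le\Lambda^2/4$. Then every block with $\Lambda^2\rho_\sigma^2\ge2L_\sigma$ would pass its test.*

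*Proof.* Put $F^Y=f(Y)+(1-\beta)\hat\psi+\beta\psi(Z)-\chi^*$. For the update of block $\sigma$, put

$$\Theta_\sigma(b)=\langle\nabla_\sigma f(Y),b-[Z]_\sigma\rangle+\psi_\sigma(b)-\psi_\sigma([Z]_\sigma),$$

$$H_\sigma=\Theta_\sigma([Z^+]_\sigma)+\tfrac12\beta\Lambda^2\rho_\sigma\|Z^+-Z\|^2.$$

The definition of $Z^+$ and strong convexity give $H_\sigma\le0$ and

$$H_\sigma\le\Theta_\sigma([b^*]_\sigma)+\tfrac12\beta\Lambda^2\rho_\sigma\big(\|Z-b^*\|^2-\|Z^+-b^*\|^2\big).$$

(a) Convexity gives $f(X^+)\le f(Y)+\langle\nabla f(X^+),X^+-Y\rangle$. With the test, this yields $F^+\le F^Y+\frac\beta{\rho_\sigma}H_\sigma$. If no block is drawn, then $F^+=F^Y$. Averaging gives

$$\mathbb EV^+\le V-F+F^Y+\beta\sum_\sigma\Theta_\sigma([b^*]_\sigma).$$

The last two terms add up to

$$f(Y)+\langle\nabla f(Y),(1-\beta)X+\beta b^*-Y\rangle+(1-\beta)\hat\psi+\beta\psi(b^*)-\chi^*.$$

By convexity of $f$, this is at most $(1-\beta)F$.

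(b) Let $d=\beta(Z-X)$. Since $\beta^2\Lambda^2\le\mu$ and $\frac\mu2\|X-b^*\|^2\le F$, we have $\Lambda^2\|d\|^2\le4V$.

Each current value $[Z]_\sigma$ has weight at least $\beta$. So $X+td$ is still a blockwise convex combination for $|t|\le1$, and

$$G(t):=f(X+td)+(1-t\beta)\hat\psi+t\beta\psi(Z)-\chi^*\ge\chi(X+td)-\chi^*\ge0.$$

As long as $G\le\tau$ on $[-t,t]$, Lemma A.5 gives

$$G(t)+G(-t)\le2F+\tfrac14\Lambda^2\|d\|^2\le3V<\tau.$$

By continuity this holds up to $t=1$. Hence $F^Y=G(1)\le3V$.

Now consider the update of block $\sigma$, and for $t\in[0,1]$ put

$$G_\sigma(t)=F^Y+f(Y+t(X^+-Y))-f(Y)+\tfrac{t\beta}{\rho_\sigma}\big(\psi_\sigma([Z^+]_\sigma)-\psi_\sigma([Z]_\sigma)\big).$$

This continuous function dominates $\chi-\chi^*$ along $[Y,X^+]$. As long as it is at most $\tau$, Lemma A.5 and $L_\sigma\le\Lambda^2\rho_\sigma^2$ give $G_\sigma(t)\le F^Y+\frac{t\beta}{\rho_\sigma}H_\sigma\le3V$. Thus the whole segment lies in $\{\chi\le\chi^*+\tau\}$. The test passes because $L_\sigma\le\frac12\Lambda^2\rho_\sigma^2$. ∎

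**Lemma A.5.** *Suppose that $\ell_\sigma\le L_\sigma$ for all $\sigma$ on a convex set. On that set, $\nabla_\sigma f$ is $L_\sigma$-Lipschitz along block $\sigma$, and $\nabla f$ is $(\sum_\sigma L_\sigma)$-Lipschitz.*

*Proof.* The first claim follows by covering a segment with the neighborhoods in the definition of $\ell_\sigma$.

For the second, fix a point of the set and $\zeta>0$. On a small ball around this point, every sufficiently fine mollification of $f$ has a positive semidefinite Hessian $H$ whose diagonal blocks have norms at most $L_\sigma+\zeta$. Hence

$$d^\top Hd\le\Big(\sum_\sigma\sqrt{L_\sigma+\zeta}\,\|[d]_\sigma\|\Big)^2\le\sum_\sigma(L_\sigma+\zeta)\,\|d\|^2.$$

Pass to the limit in the mollification, cover a segment with such balls, and let $\zeta\to0$. ∎

### A.2 Proof of Corollary 3.2

*Proof.* Let $n\ge16n_0$, and suppose that the inequality in (5) holds. Then either $\alpha_{n+1}\ge4^{n/8}\alpha_0$ or $N_n\ge n/8$. In the first case, use $A_{n+1}\ge12\alpha_{n+1}$. In the second, apply the arguments for (6) and (7) to all productive phases, with $S(\Gamma\Delta)$ in place of $S(\Gamma t_j)$. Either way,

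$$A_{n+1}\ge c_1(nJ_n)^2$$

for a deterministic $c_1>0$ independent of $n$. By Borel–Cantelli, this holds almost surely for all large $n$. In particular, $E_n\le R^2/A_n\to0$ almost surely.

For $k\le n$, the quantity $(A_{n+1}-A_k)E_{n+1}$ is at most the tail, from phase $k$ on, of the convergent series in Lemma A.1(c). Letting $n\to\infty$ and then $k\to\infty$ shows that $A_{n+1}E_{n+1}\to0$ almost surely. This product is bounded by $R^2$, so it also tends to zero in mean. Therefore $(nJ_n)^2E_{n+1}\to0$ almost surely, and

$$(nJ_n)^2\,\mathbb EE_{n+1}\le c_1^{-1}\,\mathbb E[A_{n+1}E_{n+1}]+(nJ_n)^2\Delta e^{-n/32}\to0.$$

The first $n$ phases use $\mathcal O(Ms\,nJ_n)$ calls, and all later gaps are at most $2E_{n+1}$. Both claims follow. ∎

### A.3 Proof of Theorem 3.3

The symbols introduced in this subsection are local to it.

*Proof.* For $\mu>0$, define the smoothed maximum

$$\mathrm{sm}_\mu(w)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\{\langle\lambda,w\rangle+\tfrac\mu2(1-\|\lambda\|^2)\Big\}.$$

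It is convex and nondecreasing, and $\max w\le\mathrm{sm}_\mu(w)\le\max w+\mu/2$. Its gradient is the projection of $w/\mu$ onto the simplex. Thus the gradient is $1/\mu$-Lipschitz and gives zero weight to every entry with $w_i\le\max w-\mu$.

**Construction.** Choose $t_1>\dots>t_J=\varepsilon$ with ratio $8$ and $\Delta/480<t_1\le\Delta/60$. Put $S_j=\bar S(t_j)$ and $H^2=\sum_jS_j^2/t_j$. Since $\int_{t_j/8}^{t_j}t^{-2}dt=7/t_j$, we have $H\ge\bar I(\varepsilon,\Delta/500)/\sqrt7$. Define

$$\pi_{\sigma j}=\frac{\sqrt{\bar L_\sigma(t_j)}}{S_j},\qquad N_j=\frac{RS_j^2}{128Ht_j},\qquad N_{\sigma j}=\lfloor\pi_{\sigma j}N_j\rfloor,$$

$$\mu_{\sigma j}=\frac1{32N_{\sigma j}},\qquad a_{\sigma j}^2=\frac{4096\,t_j\pi_{\sigma j}N_{\sigma j}}{\bar L_\sigma(t_j)}.$$

For large $R$ we have $N_{\sigma j}\ge\pi_{\sigma j}N_j/2\ge1$. Also, $a_{\sigma j}\to\infty$ as $R\to\infty$.

In each block $\sigma$, take an orthonormal family of vectors $b_{\sigma jk}$ with $1\le j\le J$ and $1\le k\le N_{\sigma j}$. Put $w_{\sigma jk}(x)=1-\langle b_{\sigma jk},[x]_\sigma\rangle/a_{\sigma j}$, and define

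$$\begin{aligned}
W_j&=\sum_\sigma\pi_{\sigma j}\max\{0,\max_kw_{\sigma jk}\},\\
U_j&=\sum_\sigma\pi_{\sigma j}\,\mathrm{sm}_{\mu_{\sigma j}}\big(0,(w_{\sigma jk}-2k\mu_{\sigma j})_k\big),\\
V_j&=\sum_\sigma\pi_{\sigma j}\,\mathrm{sm}_{1/16}\big(0,(w_{\sigma jk})_k\big).
\end{aligned}$$

Then $|U_j-W_j|\le1/16$ and $0\le V_j-W_j\le1/32$. With $G=64t_1/\min a_{\sigma j}$, set

$$P_j=t_j(64U_j-13),\qquad Q_j=16t_jV_j,\qquad T(x)=2G\,\mathrm{sm}_1(0,\|x\|-R-1),$$

$$f=\mathrm{sm}_\varepsilon(0,T,P_1,\dots,P_J,Q_1,\dots,Q_J).$$

The piece $P_j$ hides its directions from the algorithm. The nearly flat piece $Q_j$ ensures that $P_j$ is active only where the gap is at least $t_j$. The piece $T$ makes distant queries uninformative.

**Membership in $\mathcal F(R,\Delta)$.** The function $f$ is convex with Lipschitz gradient. Define $x^*$ by $[x^*]_\sigma=\sum_{j,k}2a_{\sigma j}b_{\sigma jk}$. Then

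$$\|x^*\|^2=4\sum_{\sigma,j}N_{\sigma j}a_{\sigma j}^2\le2^{14}\sum_j\frac{t_jN_j^2}{S_j^2}=R^2.$$

The nonnegative functions $U_j,V_j,T$ all vanish at $x^*$. So $x^*$ minimizes $f$, and $0\le f^*\le\varepsilon/2$. Also, $f(0)\le55t_1+\varepsilon/2\le\Delta$.

Along block $\sigma$, the map $\nabla_\sigma P_j$ has Lipschitz constant at most $64t_j\pi_{\sigma j}/(\mu_{\sigma j}a_{\sigma j}^2)=\bar L_\sigma(t_j)/2$. As $R\to\infty$, the Lipschitz constants of all the pieces tend to zero, and so do those of $\nabla Q_j$ and $\nabla T$. Let $\lambda_j(x)$ be the weight of $P_j$ in the outer smoothed maximum. The chain rule gives

$$\ell_\sigma(x)\le\tfrac12\sum_j\lambda_j(x)\bar L_\sigma(t_j)+o(1),$$

where the $o(1)$ term is uniform in $x$, the dimensions and the orthonormal families.

If $\lambda_j(x)>0$, then $P_j(x)>-\varepsilon\ge-t_j$. This implies $U_j>3/16$, then $W_j>1/8$, and then $Q_j>2t_j$. Hence $f(x)-f^*\ge t_j$. Once the $o(1)$ term is below $\frac12\min_\sigma\bar L_\sigma(0)$, we conclude that $f\in\mathcal F(R,\Delta)$.

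**Disclosure schedule.** Divide the queries into consecutive periods, with $\lfloor N_j/4\rfloor$ queries in period $j$. A query to block $\sigma$ in period $j$ *discloses* the first undisclosed vector $b_{\sigma jk}$, if there is one. At the end of period $j$, all remaining vectors with that index $j$ are disclosed.

The pieces $P_j,Q_j$ are $G$-Lipschitz, while $T$ grows with slope $2G$. So there is a radius $R'$, independent of the dimensions and the families, beyond which $T$ exceeds every other piece by $2\varepsilon$.

Call a query $x$ *ordinary* if $\|x\|>R'$, or if

$$|w_{\sigma jk}(x)-1|\le\tfrac14\min_{\sigma',j'}\mu_{\sigma'j'}$$

for every vector that is undisclosed before the query. We claim that an ordinary query has gap greater than $\varepsilon$. We also claim that its block gradient lies in the span of $[x]_\sigma$ and the disclosed vectors, including the one disclosed by this query.

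Both claims are immediate if $\|x\|>R'$. Otherwise, let $j$ be the current period. The blocks whose $j$-th chains are already fully disclosed satisfy $\sum N_{\sigma j}\le N_j/4$, so their total weight $\sum\pi_{\sigma j}$ is at most $1/2$. Thus $W_j\ge7/16$, while $W_{j'}\le17/16$ for $j'>j$. It follows that

$$P_j\ge11t_j,\qquad P_j-Q_j\ge3t_j,\qquad\max\{P_{j'},Q_{j'}\}\le59t_{j'}<8t_j\quad(j'>j).$$

So the gap exceeds $\varepsilon$, and $Q_j$ and all pieces with $j'>j$ have zero weight. Within each block of $U_j$, the first undisclosed entry exceeds all later entries by more than $\mu_{\sigma j}$, so those entries also have zero weight. This proves both claims.

**Random directions.** Fix a deterministic algorithm, and draw the orthonormal families independently and uniformly. Let $\mathcal V_\sigma$ be the span of the block-$\sigma$ parts of all queries so far and the disclosed vectors of that block. Write $\Pi_\sigma$ for the projection onto it.

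Consider the modified oracle that returns $f(x)$ and $\Pi_\sigma\nabla_\sigma f(x)$. Its answers are determined by the history consisting of the queries, the disclosed vectors, and the projections of all family vectors onto the spaces $\mathcal V_\sigma$. Orthogonal maps of the blocks that fix these spaces pointwise leave this history unchanged. The conditional law of the families is therefore invariant under such maps.

The spaces grow in two ways.

- A query adds at most one unit direction to $\mathcal V_\sigma$, and this direction is determined by the history. By invariance, its inner product with any family vector has conditional second moment at most $1/\operatorname{codim}\mathcal V_\sigma$.
- Suppose that $b'$ is disclosed while $\|\Pi_\sigma b'\|^2\le1/2$. The squared projection of another family vector $b$ increases by $\langle\Pi_\sigma b,\Pi_\sigma b'\rangle^2/(1-\|\Pi_\sigma b'\|^2)$, so it at most doubles.

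The number of these operations does not depend on the dimensions. As the block dimensions grow, the projections of all undisclosed vectors therefore tend to zero in probability, uniformly over algorithms. For large enough dimensions, all queries are ordinary with probability at least $3/4$. On that event the modified oracle agrees with the true oracle.

Treat the output as one more query. For large $R$, the schedule accommodates the output together with

$$\sum_j\lfloor N_j/4\rfloor-1\ge\frac{RH}{512}-J-1\ge\frac{RH}{1024}\ge\frac{R\,\bar I(\varepsilon,\Delta/500)}{3000}$$

queries. Thus every deterministic algorithm with this budget fails with probability at least $3/4$ over the random families. Averaging over the seed of a randomized algorithm gives one choice of the families on which it fails with probability at least $3/4$. ∎
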